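# The Exact Ratio of j-Opt for Minimum Size {1,2}-Vertex-Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum size {1,2}-connectivity problems, each pair of vertices of an unweighted graph asks for one or two disjoint paths, and a feasible subgraph with fewest edges is sought. Krysta gave local optimization heuristics with ratio 7/4 for vertex disjoint paths and 5/3 for edge disjoint paths. We ask how far larger exchanges can improve on this.

For vertex disjoint paths we determine, for every j ≥ 1, the worst-case ratio of the j-opt heuristic started from an arbitrary feasible solution. It is exactly 7/4 for j = 1 and exactly 3/2 for every j ≥ 2. For each fixed ε > 0, a lower bound of 3/2 − ε persists for exchanges of Ω(log n) edges. The guarantee of 3/2 for 2-opt also holds for edge disjoint paths.

## 1 Introduction

A natural way to make a network cheaper is to insert a few links and then remove a larger number of links that have become redundant. One expects better networks when more insertions are allowed at a time. We show that, for a basic design problem with mixed requirements, the worst case improves when two insertions are allowed instead of one, and no larger constant improves it further.

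**Problem statement.** We are given a simple undirected graph G on n vertices and a requirement r_uv ∈ {1,2} for each pair u, v. In *{1,2}-VC*, a spanning subgraph is feasible if it has r_uv internally vertex disjoint u–v paths for every pair. In *{1,2}-EC* the paths need only be edge disjoint. We assume that G is feasible, and write opt for the least number of edges of a feasible subgraph. The case of {1,2}-VC with all requirements equal to 2 is called *2-VC*.

A feasible subgraph H is *j-opt* if no feasible subgraph arises from it by adding at most j edges and deleting more edges than were added. The *j-opt heuristic* [10, Section 2.4.1] starts from any feasible subgraph and performs such exchanges as long as possible. Its ratio is therefore the supremum of |E(H)|/opt over all instances and all j-opt subgraphs H.

**Previous results for low connectivity.** For 2-VC, Khuller and Vishkin [9] obtained ratio 5/3. This was lowered to 3/2 by Garg et al. [7], to 10/7 by Heeger and Vygen [8], and to 4/3 by Bosch-Calvo et al. [1]; see also the recent preprint [14]. With edge weights and requirements in {0,1,2}, Fleischer et al. [6] obtained ratio 2. Krysta [10] (see also Krysta and Kumar [11]) gave 3/2-approximation algorithms for {1,2}-VC and {1,2}-EC, based on depth-first search.

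**Previous results for local optimization.** Two heuristics are analyzed in [10]. The one for {1,2}-VC runs 1-opt as if all requirements were 2 and then prunes the result. Its guarantee of 7/4 extends a bound for 2-VC that is attributed there to Cheriyan. The one for {1,2}-EC adapts the ear exchanges of Cheriyan et al. [3] and has guarantee 5/3. We know of no earlier analysis of the j-opt heuristic with the actual requirements.

**Our contributions.** We determine the ratio of the j-opt heuristic for {1,2}-VC for all j ≥ 1.

- For every j the ratio is at least 3/2, even if the pairs of requirement 2 are disjoint (Theorem 1). Thus no fixed exchange size beats the depth-first search algorithm of [10].
- The ratio is exactly 3/2 for every j ≥ 2, and exactly 7/4 for j = 1 (Theorem 2).

The upper bound for j = 2 also applies to {1,2}-EC, so plain 2-opt improves both local optimization guarantees of [10].

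We also revisit the two special heuristics of [10] (Theorem 3). The 5/3 analysis for {1,2}-EC is tight. The 7/4 analysis for {1,2}-VC is not: that heuristic has ratio at most 5/3, and exactly 3/2 on 2-VC.

Euler tours in graphs of large girth were used by Chandra et al. [2] to build bad local optima for the traveling salesman problem, and we borrow this idea. Our lower bound on opt extends the disjoint cuts bound of [9] and the independent set bound of [7, 10]. One of our exchanges is a rotation in the sense of Pósa [12].

**Organization of the paper.** Section 2 begins with notation, and Section 2.1 constructs the bad local optima. Section 2.2 shows how to combine exchanges in different blocks, and Section 2.3 proves the matching upper bounds. Section 2.4 treats the heuristics of [10]. Section 3 lists what remains open.

## 2 Preliminaries

A *2-connected* graph is a connected graph with at least three vertices and no cut vertex. A *block* of a connected graph is a maximal 2-connected subgraph or a bridge. For a connected graph H let μ(H) = |E(H)| − |V(H)| + 1. This is the sum of μ(B) over the blocks B of H.

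An *ear* of a graph is a path that has two distinct ends in the graph and is otherwise disjoint from it. An *ℓ-ear* has ℓ edges. For a path Q, we write Q[a,b] for its subpath between a and b. We use the following classical facts.

**Proposition 1**

1. *A graph is 2-connected if and only if it can be built from a cycle by adding ears.*
2. *([13]) Every 2-connected graph has a strongly connected orientation.*
3. *([5]) For d ≥ 3 and j ≥ 1 there is a simple d-regular graph of girth greater than j with at most d^{O(j)} vertices.*

The graph in part 3 may be taken connected and bipartite, by passing to a component of its bipartite double cover.

### 2.1 Bad local optima for {1,2}-VC

#### 2.1.1 Exchanges of any size

Fix j and an even m ≥ 2. Let Γ be a connected bipartite 2m-regular graph of girth greater than j, with N left nodes and N right nodes. An Euler tour of Γ visits each node m times. Create one vertex for each visit, and join consecutive visits. This gives a cycle Z of length 2mN, whose edges correspond bijectively to those of Γ.

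We build a graph H on the vertices of Z, a hub h, and a few more vertices.

1. Let x_1, …, x_m be the visits to a left node. Add a vertex s, and join each x_i to s and to h. The pairs {x_1,x_2}, …, {x_{m−1},x_m} get requirement 2.
2. Let w_1, …, w_m be the visits to a right node. Add vertices p, p′ and the cycle h, p, w_1, …, w_m, p′, h. The pair {p,p′} gets requirement 2.

All other pairs get requirement 1. The input graph is G = H ∪ Z. The subgraph H is feasible and has (3m+3)N edges.

**Lemma 1** *The subgraph H is j-opt.*

**Proof:** Let H′ be a feasible subgraph obtained from H by adding F ⊆ E(Z), where |F| ≤ j, and deleting D ⊆ E(H).

The graph H − h is a forest with one tree for each node of Γ. The edges of Γ corresponding to F contain no cycle, so (H + F) − h is still a forest. Every edge of H − h lies on the forest path of a pair with requirement 2. Such a pair must be connected in H′ − h. Hence D contains only edges at h.

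Let hu ∈ D. The vertex u has degree two in H and belongs to a pair with requirement 2, so it is an end of an edge of F. But each edge of Z joins some x_i to some w_l, and only the former is adjacent to h. Therefore |D| ≤ |F|. ∎

**Theorem 1** *For every ε > 0 there is c > 0 such that the following holds. For every j ≥ 1, some instance of {1,2}-VC with j ≥ c log n has a j-opt solution with at least (3/2 − ε)·opt edges. In this instance the pairs of requirement 2 are disjoint.*

**Proof:** Take Z together with the four edges at p and p′ for every right node. This graph is built from Z by adding ears, so it is 2-connected. It contains all vertices except the N vertices s. Attaching each of these by one edge gives opt ≤ (2m+5)N. Thus

|E(H)|/opt ≥ (3m+3)/(2m+5) = 3/2 − 9/(4m+10).

Choose m according to ε. Since n = (2m+3)N + 1 ≤ (2m)^{O(j)}, the theorem follows from Lemma 1. ∎

#### 2.1.2 Exchanges of size one

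**Lemma 2** *The ratio of the 1-opt heuristic for {1,2}-VC is at least 7/4.*

**Proof:** Let t ≥ 2. The graph H has four vertices s, v, v′, s′ and, for i = 1, …, t, the three paths

s, x_i, v;  v, y_i, z_i, v′;  v′, x′_i, s′.

It has three blocks and 7t edges. A pair gets requirement 2 exactly when it lies in a common block, so every vertex needs degree at least two. Obtain G by adding all edges x_a z_b and x′_a y_b.

Take a cycle through all x_i and z_i, a cycle through all x′_i and y_i, the edges y_1z_1 and y_2z_2, and two edges at each of s, v, v′, s′. The result is 2-connected, so opt ≤ 4t + 10.

Every edge of H has an end of degree two, so no edge can simply be deleted. By symmetry it remains to consider adding an edge x_a z_b. The degrees then allow us to delete only z_b v′ and one edge at x_a. If z_b v′ is deleted, v separates z_b from v′. So H is 1-opt, and we let t grow. ∎

### 2.2 Exchanges and blocks

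In this section and the next, H is a feasible solution to either {1,2}-VC or {1,2}-EC. An edge of G is *new* if it is not in H.

#### 2.2.1 Combining exchanges

Let B be a block of H. The graph H − E(B) has one component K_B(p) for each vertex p of B. We call it the *branch* of B at p. The tree structure of the blocks gives the following.

**Branch Property.** Let B′ be another block, contained in K_B(p). Then B and all branches of B other than K_B(p) lie in a single branch of B′. All other branches of B′ lie in K_B(p).

An edge of G *crosses* B if its ends lie in different branches K_B(p) and K_B(p′). Its *shadow* on B is then an auxiliary edge pp′, possibly parallel to an edge of B. An edge of H crosses only its own block.

A vertex p of B is a *terminal* of B if K_B(p) contains exactly one vertex of some pair with requirement 2. Bridges have no terminals.

A connected spanning subgraph H′ is feasible provided that, for each 2-connected block B of H, the terminals of B lie in a common 2-connected subgraph of H′. For {1,2}-VC this holds because each pair with requirement 2 consists of terminals of one block. For {1,2}-EC, a path in H joining such a pair enters and leaves each of its blocks at terminals, and 2-edge-connectivity is transitive.

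Let B be 2-connected. A *gap* is a path in B, with at least one edge, whose internal vertices have degree two in B and are not terminals. To *drop* a gap is to remove its edges and internal vertices. A *plan* at B consists of

- a set F of new edges that cross B and have pairwise vertex disjoint shadows, and
- some edge disjoint gaps, none of which has an end of a gap or shadow as an internal vertex,

such that adding the shadows and dropping the gaps turns B into a 2-connected graph. We say that B *pays* for a new edge f if there is a plan at B with F = {f} and one gap.

**Lemma 3** *Let H be j-opt, and consider a plan at B with |F| ≤ j and s gaps. If q edges of F are paid for by blocks other than B, then s + q ≤ |F|.*

**Proof:** Let C be the 2-connected graph produced by the plan. For each of the q edges f, fix a block B_f ≠ B that pays for it. Obtain H′ by adding F, deleting one edge from each of the s gaps, and deleting one edge from the gap used in each B_f. We show that these s + q edges are distinct and that H′ is feasible.

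Since f crosses B_f, the Branch Property shows that the branch of B containing B_f contains an end of f. The shadows are disjoint, so the blocks B_f lie in distinct branches of B. Hence the deleted edges are distinct. Each branch loses at most one edge, which lies on a cycle of the branch, so each branch stays connected.

Consequently each shadow pp′ can be replaced by a path of H′ that runs through K_B(p), the corresponding edge of F, and K_B(p′). These paths are disjoint, so H′ contains a subdivision of C. What remains of each gap hangs from its ends. Thus H′ is connected, and the terminals of B lie in a 2-connected subgraph of it.

Only the blocks B_f remain to be checked, since all other blocks are intact. Let f = ab have shadow pp′ on B, where a and B_f lie in K_B(p). Let a′b′ be its shadow on B_f, with a in the branch at a′. Then p is in the branch at b′.

Inside K_B(p) there are disjoint paths from a′ to a and from p to b′ that meet B_f only in a′ and b′. Both survive in H′. Since pp′ lies on a cycle of C, there is also a path of H′ from b to p that meets K_B(p) only in p. Together with f, these three paths form an a′–b′ path with no edge or internal vertex in B_f. It can replace the shadow a′b′ in the plan at B_f. So the terminals of B_f also lie in a 2-connected subgraph of H′. ∎

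#### 2.2.2 Removable threads

Let B be 2-connected and not a cycle. A *thread* is a path of B whose ends have degree at least three and whose internal vertices have degree two. We write B − Q for B without the edges and internal vertices of a thread Q. The thread is *removable* if B − Q is 2-connected. The next lemma is elementary, in the spirit of the theory of minimally 2-connected graphs [4].

**Lemma 4** *Let B be 2-connected and not a cycle.*

1. *B has at least μ(B) + 1 removable threads.*
2. *Let P and Q be distinct removable threads, and let v be an end of Q. Then P has an end u ≠ v such that adding a u–v ear of length at least two to B − P − Q gives a 2-connected graph.*

**Proof:** (1) If μ(B) = 2, then B consists of three threads, all removable. Otherwise B arises from a 2-connected graph B_0, not a cycle, by adding an ear R. The thread R is removable. By induction it suffices to find a removable thread of B inside each removable thread Q of B_0.

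If no end of R is internal to Q, take Q. If both are, take the subpath between them. If exactly one end p is internal to Q, name the ends v, v′ of Q so that v′ is not an end of R, and take Q[v,p]. In each case the remaining graph is B_0 − Q with one ear added.

(2) The graph B_0 = B − P − Q is connected. If it has no cut vertex, any end u ≠ v of P will do. Otherwise, adding an ear makes B_0 2-connected exactly when B_0 has two end blocks and the ear joins a non-cut vertex of one to a non-cut vertex of the other. Both P and Q are such ears. Take the end u of P in the end block that does not contain v. ∎

Call a vertex *single* if it is the only internal terminal of a removable thread.

**Lemma 5** *Let H be 1-opt, and let Q be a removable thread of a block B, with ends v and v′.*

1. *Q has an internal terminal.*
2. *Let z be an internal vertex of Q such that Q[z,v′] is a gap. Let f be a new edge with shadow zd, where d is not internal to Q. Then d is not single, and if d ≠ v then B pays for f.*

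**Proof:** If Q has no internal terminal, dropping Q is a plan with F = ∅. This contradicts Lemma 3.

For part 2, suppose d ≠ v. Adding zd and dropping Q[z,v′] gives B − Q with the ear v, …, z, d. So B pays for f.

Now suppose d is single on a thread P. Take the end u of P given by Lemma 4(2), and let u′ be the other end. Adding zd and dropping Q[z,v′] and P[d,u′] gives B − P − Q with the ear v, …, z, d, …, u. This plan has one new edge and two gaps, again contradicting Lemma 3. ∎

### 2.3 Matching upper bounds

#### 2.3.1 The lower bound on opt

Let H be 1-opt, and fix a root vertex of H. The *root* ρ of a block B is the vertex of B whose branch contains the root of H. The vertices outside K_B(ρ) are *below* B. Every vertex x other than the root of H is a non-root vertex of exactly one block B. We call B the block of x and put K(x) = K_B(x).

In every block, we mark at most one vertex on each removable thread Q that does not have the root of the block as an internal vertex.

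1. If Q has only one internal terminal, mark it.
2. Otherwise, consider an end v of Q and the first two internal terminals y, y_2 seen from v. Suppose that every new edge with a shadow yd has d ∈ Q[v,y_2]. Then mark y. If both ends qualify, use only one of them.

Let X be the set of marked vertices. For x ∈ X, let δ(x) be the set of edges of G with exactly one end in K(x).

**Lemma 6** *Every new edge in δ(x) is paid for by the block of x. The sets δ(x), x ∈ X, are pairwise disjoint.*

**Proof:** Let x lie on the thread Q, and consider a new edge with shadow xd. If d is on Q, the marking rules ensure that Q[x,d] is a gap, and the shadow can replace it. Otherwise x is single and Lemma 5(2) applies.

Suppose f ∈ δ(x) ∩ δ(x′) with x ≠ x′. The edges of H in δ(x) lie on the thread of x, so f is new. If x and x′ have different blocks, both blocks pay for f, contradicting Lemma 3. If they have the same block, f has the shadow xx′ between different threads. Then both vertices were marked by rule 1, contradicting Lemma 5(2). ∎

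Fix an optimal solution. Orient each of its 2-connected blocks strongly, and orient its bridges towards the root of H. Every vertex other than the root then has an outgoing arc. The two vertices of a pair with requirement 2 can reach each other.

Each x ∈ X is a terminal, so K(x) separates such a pair. We can therefore *select* for x one arc entering K(x) and one arc leaving it. A selected arc *hits* its tail. Let U be the set of vertices, other than the root of H, that are not hit.

**Lemma 7** opt ≥ 2|X| + |U|.

**Proof:** The 2|X| selected arcs are distinct by Lemma 6. Each vertex of U is the tail of an arc that is not selected. ∎

#### 2.3.2 Analysis of 2-opt

We will show that 2|X| + |U| ≥ 2μ(H) when H is 2-opt. The difficulty is that arcs selected in one block can hit vertices of another. We handle this by letting a block pass two units of credit to its root.

A block B *exports* if an arc selected for some vertex below B has its tail not below B. Such an arc is an *exporting arc* of B. A vertex is *active* if it is the root of an exporting block.

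The *value* of a vertex other than the root of H is the sum of three terms: 2 if it is marked, 1 if it is in U, and 2 if it is active. Let val(B) be the total value of the non-root vertices of B.

**Lemma 8** *Let B be a 2-connected block with root ρ, and let w be a vertex of B. Assume that B is a cycle, or that w is internal to a thread with no marked internal vertex other than ρ. If w ≠ ρ, assume that w is not active and let f be an arc hitting w. If w = ρ, let f be an exporting arc of B.*

*Then f is new and has a shadow wd on B of one of two types:*

- *(external) d is ρ or is active, and a block other than B pays for f;*
- *(internal) d is single and lies on another thread of B.*

**Proof:** Let f be selected for x, and let B′ be the block of x. In either case the tail of f lies in K_B(w).

Suppose B′ = B. Then the shadow is wx, and w and x are internal to different threads. Hence f is new and x was marked by rule 1.

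Suppose B′ ≠ B, and let K_B(d) contain B′. The tail of f lies in the same branch of B′ as B does. This is clear when f hits w. For an exporting arc, both lie in the branch at the root of B′. Since f crosses B′, the Branch Property puts its head in K_B(d).

If d ≠ ρ, then x is below a block with root d, and the tail of f is not below that block. So d is active. Moreover d ≠ w: when w ≠ ρ the vertex w is not active, and when w = ρ the vertex x is below B. Thus f crosses both B and B′, so it is new. By Lemma 6, B′ pays for it. ∎

In the situation of Lemma 8 we say that f *comes from* d. An external arc cannot come from a neighbor of w in B. Otherwise B would pay for it as well, by dropping the parallel edge, contrary to Lemma 3.

**Lemma 9** *Let H be 2-opt. Every block B has val(B) ≥ 2μ(B). If B exports, then val(B) ≥ 2μ(B) + 2.*

**Proof:** Let ρ be the root of B. If B is a bridge or a cycle, no vertex is marked in it. It can then export only if one of its non-root vertices is active. This settles bridges.

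Let B be a cycle, so that μ(B) = 1. If two of its non-root vertices are active, then val(B) ≥ 4. If none is, B does not export and all hits come from ρ. Both neighbors of ρ are then in U, and val(B) ≥ 2.

Suppose exactly one non-root vertex c is active. We may assume that B exports. An exporting arc comes from c, so c and ρ are not adjacent. Let ρ, a, …, b, c be either of the two paths between them, where possibly a = b. A hit on a can come only from c, and a hit on b only from ρ.

If both a and b are hit, then a ≠ b. Adding the shadows ac and bρ and dropping the edges ρa and bc gives a cycle. This is a plan with |F| = s = q = 2, contradicting Lemma 3. So each of the two paths has an internal vertex in U, and val(B) ≥ 4.

From now on B is 2-connected and not a cycle.

**Claim 1.** If a removable thread Q does not have ρ as an internal vertex, its internal vertices have total value at least 2.

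*Proof.* Suppose not. Then no internal vertex of Q is marked or active, and at most one is in U. By Lemma 8, no hit on an internal vertex of Q comes from another internal vertex of Q.

Let v, v′ be the ends of Q. By Lemma 5(1) and marking rule 1, Q has at least two internal terminals. Let y, y_2 and z be the first, second and last of them seen from v, where possibly y_2 = z. By symmetry we may assume that z is hit. By Lemmas 5(2) and 3, every hit on z is external and comes from v. Likewise every hit on y comes from v′.

*Step 1: y ∈ U.* Suppose a new edge has a shadow yd, where d ≠ v and d is not internal to Q. Take this edge and a hit on z, and drop Q[v,y] and Q[z,v′]. We obtain B − Q with the ear v, z, …, y, d. Here |F| = s = 2 and q ≥ 1, contradicting Lemma 3. So there is no such edge. In particular y is not hit, and therefore all other internal vertices of Q are hit.

*Step 2: a rotation.* Since y is not marked, some new edge g has a shadow yw′ with w′ ∉ Q[v,y_2]. By Step 1, w′ is internal to Q. Let w be the last terminal strictly before w′ on Q; then w lies on Q[y_2,z]. Adding yw′ and dropping Q[v,y] and Q[w,w′] turns Q into the path

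R = w, …, y, w′, …, v′.

Consider a hit f on w, coming from d, and let F = {f,g}.

- If f is external and d ≠ v′, then dw followed by R is an ear of B − Q. This gives a plan with s = 2 and q ≥ 1.
- If f is internal, let P be the thread of d. Apply Lemma 4(2) with the end v′ of Q to obtain an end u of P. Extend R through d to u, and drop the rest of P. This gives a plan with s = 3.

Both contradict Lemma 3. Hence every hit on w comes from v′, and so w ≠ z.

*Step 3: a change of direction.* Let a be the last vertex of Q[w,z] with a hit from v′. Such a hit is external, and a ≠ z. The next vertex b of Q has a hit from some d ≠ v′. Let F consist of these two hits, and drop the edge ab. The path v, …, a, v′ now takes the place of Q.

- If the hit on b is external, then d, b, …, v′ is a further ear. We have s = 1 and q = 2.
- If it is internal, let P be the thread of d, and choose an end u ≠ v′ of P. Drop the part of P between d and its other end. What remains is B − P, with Q replaced as above, together with the ear u, …, d, b, …, v′. We have s = 2 and q ≥ 1.

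Both contradict Lemma 3. This proves Claim 1.

By Lemma 4(1) and Claim 1, val(B) ≥ 2μ(B). We get two further units if ρ is not internal to a removable thread. So suppose that B exports and that ρ is internal to a removable thread Q, with ends v and v′. The other removable threads supply at least 2μ(B). We may assume that every active non-root vertex of B is internal to one of them, since any other would supply the two missing units. The next claim then completes the proof.

**Claim 2.** Each of Q[v,ρ] and Q[ρ,v′] has an internal vertex in U.

*Proof.* By symmetry, consider Q[v,ρ]. By Lemma 8, an exporting arc comes from a vertex outside Q. A hit on an internal vertex of Q other than ρ comes from ρ or from outside Q.

If Q[v,ρ] were a gap, the exporting arc would contradict Lemmas 5(2) and 3. So the first internal terminal y seen from v lies strictly before ρ. Let a be the neighbor of ρ on Q[v,ρ], and suppose that both y and a are hit.

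By Lemmas 5(2) and 3, every hit on y comes from ρ, and is thus external. A hit on a cannot come from its neighbor ρ. So a ≠ y, and a has a hit from some d outside Q. Take one hit on each of y and a, and drop Q[v,y] and the edge aρ. We obtain B − Q with the ear d, a, …, y, ρ, …, v′. Here |F| = s = 2 and q ≥ 1, contradicting Lemma 3. This proves Claim 2 and the lemma. ∎

#### 2.3.3 Approximation guarantees

**Theorem 2** *For both {1,2}-VC and {1,2}-EC, every 1-opt solution has at most (7/4)·opt edges, and every 2-opt solution has at most (3/2)·opt edges. For {1,2}-VC, the ratio of the j-opt heuristic is exactly 7/4 if j = 1, and exactly 3/2 if j ≥ 2.*

**Proof:** We have |E(H)| = n − 1 + μ(H) and opt ≥ n − 1.

Let H be 2-opt, and sum Lemma 9 over all blocks. There are at most as many active vertices as exporting blocks, so 2μ(H) ≤ 2|X| + |U|. By Lemma 7, μ(H) ≤ opt/2.

Now let H be 1-opt. A cycle block has at least two non-root vertices. Any other 2-connected block B has at least μ(B) removable threads to which its root is not internal. Each of these has two or more internal vertices, or else exactly one, which is marked. Hence

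2μ(H) ≤ n − 1 + |X| ≤ (3/2)·opt,

by Lemma 7. This gives the bound 7/4.

For j ≥ 2, every j-opt solution is 2-opt. The matching lower bounds are Lemma 2 and Theorem 1. ∎

### 2.4 The ear-based heuristics

The two heuristics of [10] treat each block of G separately. So we assume here that G is 2-connected and that some requirement is 2. In an ear decomposition we count the initial cycle as an ear, all but one of whose vertices are internal.

The heuristic for {1,2}-VC computes a subgraph H that is 1-opt for 2-VC, and an ear decomposition of H. Let p_2 be the number of 2-ears whose internal vertex belongs to a pair with requirement 2. Let p_1 be the number of other 2-ears. The heuristic deletes one edge from each of the latter. We use the fact that the internal vertex of every 2-ear has degree two in H [10, Section 2.4.2].

The heuristic for {1,2}-EC starts from any ear decomposition of a 2-connected spanning subgraph. Call an ear *short* if it has two or three edges. Apart from discarding 1-ears, the heuristic changes the decomposition only if an ear ends at an internal vertex of a short ear, or an edge of G joins internal vertices of short ears. Finally it prunes short ears whose internal vertices are in no pair with requirement 2.

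**Theorem 3** *The {1,2}-VC heuristic of [10] has ratio at most 5/3. On instances of 2-VC, where it is the 1-opt heuristic, its ratio is exactly 3/2. The guarantee of 5/3 for the {1,2}-EC heuristic of [10] is tight.*

**Proof:** *Upper bounds.* Let H be 1-opt for 2-VC, and put μ = μ(H). If H is a cycle, it is optimal. Otherwise let Y consist of the first and last internal vertices of all removable threads. Let I ⊆ Y consist of the vertices that are the only internal vertex of their thread and belong to a pair with requirement 2.

Apply Lemma 5 to the 2-VC instance, in which every vertex is a terminal. It shows that every removable thread meets Y, and that no vertex of I has a neighbor in Y in the graph G.

An optimal solution for the actual requirements has at least 2|I| edges at I. Root a spanning tree of it outside Y. The parent edges of the vertices of Y ∖ I avoid I, so

opt ≥ 2|I| + |Y ∖ I|.

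For 2-VC every removable thread contributes 2 to the right side. By Lemma 4(1), opt ≥ 2μ, which gives the ratio 3/2.

In general we get opt ≥ μ + |I|. Every 2-ear is a removable thread, so |I| ≥ p_2. Counting the internal vertices of the μ ears gives opt ≥ n − 1 ≥ 2μ − p_1 − p_2. Adding the two bounds,

2·opt ≥ 3μ − p_1 ≥ 3(μ − p_1).

The output has n − 1 + μ − p_1 edges, which is at most (5/3)·opt.

*Example for 2-VC.* Let t ≥ 2. Let H consist of t paths u, x_i, u′ and one path u, w_0, w_1, …, w_{t+1}, u′. Obtain G by adding all edges x_i w_l with 1 ≤ l ≤ t. No edge of H can be deleted on its own. After adding x_i w_l, the degrees allow only one deletion, at x_i. So H is 1-opt, and it has 3t + 3 edges. A cycle through all x_i and w_1, …, w_t, with two 3-ears for the remaining vertices, gives opt ≤ 2t + 6.

*Example for {1,2}-EC.* Let all requirements be 2. Let H consist of t ≥ 2 paths of length four and 3t paths of length two, all joining u to u′. Obtain G by joining every internal vertex of a path of length two to every internal vertex of a path of length four. A cycle through these 6t vertices, with two edges at each of u and u′, gives opt ≤ 6t + 4.

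Decompose H starting with a cycle formed by two paths of length four, and take the other paths as ears. The heuristic makes no change and outputs 10t edges. ∎

## 3 Conclusions

For unweighted {1,2}-VC, the worst case of the j-opt heuristic is now known for every j ≥ 1. Two insertions suffice to match the depth-first search guarantee of [10]. Even a small constant times log n insertions do not give a better constant. This limits the heuristic when its starting solution is arbitrary; it is not a hardness result.

The example of Theorem 1 depends on a cut vertex of the solution and on requirements given pair by pair. It therefore does not apply to 2-VC or to {1,2}-EC. For these two problems we have shown that the ratio of j-opt is at most 3/2 when j ≥ 2, but we have not determined it. The exact ratio of the {1,2}-VC heuristic of [10] also remains open, between 3/2 and 5/3.
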